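# A Short Analysis of the Primal-Dual Algorithm for Generalized Steiner Network Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Williamson, Goemans, Mihail and Vazirani on network design with a proper cut requirement function, given by an oracle. We keep their algorithm and their count of maximum flow computations. We also obtain their exact performance guarantee, which is at most $2k$ when the largest requirement is $k$. The hard step is to bound the total degree of the active sets. We deduce this bound from a more general one: in a minimal edge cover of a symmetric uncrossable family, *every* vertex set that meets all members has average degree less than two. The general statement follows by deleting one edge at a time, with no laminar family, auxiliary tree or token scheme.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices with rational edge costs $c_e\ge 0$. Parallel edges are allowed. An edge *crosses* a set $S\subseteq V$ if exactly one of its ends is in $S$, and $\delta(S)$ is the set of such edges. A requirement function $f:2^V\to\mathbb N$ defines the integer program

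$$
(IP)\qquad \min\Big\{\sum_{e\in E}c_ex_e \;:\; \sum_{e\in\delta(S)}x_e\ge f(S)\ \text{ for } \emptyset\ne S\subsetneq V,\quad x\in\{0,1\}^E\Big\}.
$$

Throughout, $f$ is given by an oracle and is *proper*:

- [Symmetry] $f(S)=f(V-S)$ for every $S$.
- [Maximality] $f(X\cup Y)\le\max\{f(X),f(Y)\}$ whenever $X\cap Y=\emptyset$.

Without loss of generality $f(\emptyset)=f(V)=0$. We assume that $(IP)$ is feasible and that $k=\max_S f(S)$ is positive, so $1\le k\le |E|$. The leading example is the generalized Steiner network problem, which asks for $r_{uv}$ edge-disjoint paths between each pair $u,v$. There $f(S)$ is the largest $r_{uv}$ over the pairs that $S$ separates.

Let $0=\rho_0<\rho_1<\dots<\rho_l=k$ be the values of $f$, let $\mathcal H(j)=1+\frac12+\dots+\frac1j$, and put

$$
A=\{v: f(\{v\})\ge1\},\qquad R=\sum_{i=1}^l\mathcal H(\rho_i-\rho_{i-1})\le k .
$$

Williamson, Goemans, Mihail and Vazirani [11] showed that a primal-dual algorithm, using $O(kn^3)$ maximum flow computations, solves $(IP)$ to within a factor $(2-2/|A|)R$. We give a simpler proof of this theorem for the same algorithm. We also prove its two refinements, for augmentation problems and for the case $\rho_1=1$, $l\ge2$. The only outside result we use is that a maximum flow yields the smallest minimum cut.

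The difficulty lies in one inequality. In each iteration the algorithm raises the dual variables of the minimal violated sets, called *active*. One must show that $m$ active sets have total degree at most $2m-2$ in the edges finally kept in that phase. Induction on these edges is awkward, because fixing an edge can make active sets merge, grow or disappear.

We avoid following the active sets. Once they are shrunk to vertices, we remember only that they form a *transversal*, a vertex set meeting every violated set, and we prove the inequality for all transversals (Lemma 5.1). A transversal is easy to maintain. We find an edge $uv$ that is the only edge touching some violated set $S\ni u$. We then delete that edge and replace the part of the transversal inside $S$ by $v$.

The earlier proofs known to us first build a laminar family, that is, a family whose sets are pairwise nested or disjoint, and then count along it.

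- The proof in [11] selects a witness set for each edge and uncrosses the selection, which needs a termination argument. It then forms a tree, assigns the active sets to its nodes, shows that every leaf receives one, and compares degrees in the tree with degrees in the graph.
- The closest proof to ours is that of Nutov [9, Lemmas 7 and 8], which covers a wider class of families. He obtains laminar witnesses by an extremal choice and a case analysis. He then counts by an induction that removes an active set of degree one from a minimal witness set. Our induction step also starts at a minimal witness set, but it carries neither the laminar family nor the active sets.
- Nutov and Koren [10] give a brief token count, which presupposes the laminar witness tree.
- Garg and Kumar [3] use instead the tree of all sets that are ever active, with an auxiliary forest at each node and a token argument.

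Lemma 5.1 replaces both the construction and the count, and it is the new part of this paper. The remaining arguments are condensed from [11] and are proved here in full. In particular, the fact that two witness sets can be uncrossed is already in [11, Lemma 5.2]. We apply it to the family of all witness sets, so none has to be selected.

The algorithm grew out of those of Agrawal, Klein and Ravi [1] and of Goemans and Williamson [5] for $k=1$. Goemans et al. [4] later reordered its phases to get the factor $2\mathcal H(k)$, using the same degree inequality. Jain [7] reached the factor 2 by iterated rounding, and his counting argument was simplified in [2, 8]. That route concerns a different algorithm. It requires solving linear programs with exponentially many constraints, and its analysis needs a laminar basis of tight constraints. A faster implementation of the primal-dual algorithm is given in [6].

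Sections 2 and 3 describe the algorithm, and Section 4 bounds its running time. Section 5 contains the new argument, and Section 6 derives the performance guarantees. Section 7 has some closing remarks.

## 2 The Primal-Dual Framework

For an edge set $H$, let $c(H)$ be its cost and let $d_H(S)=|\delta(S)\cap H|$. Two sets $X,Y$ divide $V$ into four *corners*, some possibly empty. The corners $X\cap Y$ and $V-(X\cup Y)$ are *opposite*, and so are $X-Y$ and $Y-X$. For opposite corners $P,Q$ we have

$$
d_H(P)+d_H(Q)\le d_H(X)+d_H(Y). \tag{1}
$$

Indeed, an edge joining $P$ to $Q$ crosses both $X$ and $Y$, and any other edge crossing $P$ or $Q$ crosses one of them.

A family $\mathcal F$ of nonempty proper subsets of $V$ is *uncrossable* if it is closed under complementation and contains two opposite corners of any two of its members. Symmetry is thus part of our definition; see Section 7. An edge set *covers* $\mathcal F$ if each member is crossed by one of its edges. "Minimal" always refers to inclusion.

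The algorithm has $k$ phases. Phase $p$ supplies a $p$th edge to every cut that needs one.

> 1. $F_0\leftarrow\emptyset$.
> 2. For $p=1,\dots,k$:
>    - $\mathcal F_p\leftarrow\{S: f(S)\ge p,\ d_{F_{p-1}}(S)=p-1\}$.
>    - Run Figure 2 on $\mathcal F_p$ and $E-F_{p-1}$, obtaining $F'$.
>    - $F_p\leftarrow F_{p-1}\cup F'$.
> 3. Return $F_k$.

**Figure 1:** The algorithm of [11] for $(IP)$.

The procedure of Figure 2 receives an uncrossable family $\mathcal F$ and an edge set $E'$ covering it. It returns a cover $F'\subseteq E'$ and dual variables $y_S\ge0$, for $S\in\mathcal F$, such that

$$
\sum_{S:\,e\in\delta(S)}y_S\le c_e\qquad\text{for all } e\in E'. \tag{2}
$$

The cost of a phase is controlled by the following lemma, which we prove in Section 5.

**Lemma 2.1 [Main Lemma]** *Let $\mathcal F$ be a nonempty uncrossable family with at most $\ell$ pairwise disjoint members. Then the output of Figure 2 satisfies*

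$$
c(F')\le\Big(2-\frac2\ell\Big)\sum_S y_S .
$$

## 3 The Algorithm for an Uncrossable Family

We need two facts about uncrossable families. Say that $X$ *splits* $C$ if both $C\cap X$ and $C-X$ are nonempty.

**Lemma 3.1** *In an uncrossable family, no member splits a minimal member. In particular, the minimal members are pairwise disjoint.*

**Proof:** Each pair of opposite corners of $C$ and $X$ includes $C\cap X$ or $C-X$. If $X$ splits $C$, both are proper subsets of $C$, so $C$ is not minimal. ■

**Lemma 3.2** *If $\mathcal F$ is uncrossable and $d_H(S)\ge q$ for all $S\in\mathcal F$, then $\{S\in\mathcal F: d_H(S)=q\}$ is uncrossable.*

**Proof:** Complementation preserves $d_H$. Given $X,Y$ in the subfamily, take opposite corners $P,Q\in\mathcal F$. By (1), $2q\le d_H(P)+d_H(Q)\le 2q$, so $d_H(P)=d_H(Q)=q$. ■

For an edge set $J$, let $\mathcal F(J)=\{S\in\mathcal F:d_J(S)=0\}$. Its members are called *violated*, and its minimal members *active*. It is uncrossable, by Lemma 3.2 with $q=0$. An edge is *tight* if it satisfies (2) with equality.

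> 1. $y\leftarrow0$ and $J\leftarrow\emptyset$.
> 2. For $i=1,2,\dots$, as long as $\mathcal F(J)\neq\emptyset$:
>    - Let $\mathcal C_i$ be the collection of active sets.
>    - Raise every $y_C$, $C\in\mathcal C_i$, by the least $\epsilon_i\ge0$ that makes some edge $e_i\in E'$ crossing an active set tight.
>    - Add $e_i$ to $J$.
> 3. $F'\leftarrow J$. For each $e_i$, from last to first, delete $e_i$ from $F'$ if $F'-e_i$ covers $\mathcal F$.
> 4. Return $F'$ and $y$.

**Figure 2:** The procedure of [11] for covering $\mathcal F$ with edges of $E'$.

By construction (2) holds, $F'$ covers $\mathcal F$, and every edge of $F'$ is tight. Each $e_i$ crosses a set that no earlier edge crosses. Hence $J$ is a forest and there are fewer than $n$ iterations.

**Theorem 3.3** *Each $\mathcal F_p$ is uncrossable and is covered by $E-F_{p-1}$. Moreover, $d_{F_p}(S)\ge\min\{f(S),p\}$ for all $S$, so $F_k$ is feasible.*

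**Proof:** Suppose $f(X),f(Y)\ge p$. Two corners that are not opposite partition one of $X$, $V-X$, $Y$, $V-Y$. Since $f$ is proper, they cannot both have $f<p$. So the corners with $f<p$ lie within one opposite pair, and both corners of the other pair have $f\ge p$. Thus $\{S:f(S)\ge p\}$ is uncrossable.

By induction on $p$, we have $d_{F_{p-1}}\ge p-1$ on this family, so $\mathcal F_p$ is uncrossable by Lemma 3.2. It is covered by $E-F_{p-1}$ because $(IP)$ is feasible. Adding a cover of $\mathcal F_p$ from these edges gives the stated inequality for $F_p$. ■

## 4 Computing the Active Sets

Fix a phase $p$ and any $J\subseteq E-F_{p-1}$, and write $d=d_{F_{p-1}\cup J}$. Every set with $f(S)\ge p$ has $d(S)\ge p-1$, with equality exactly when $S$ is violated.

Among the sets that contain $u$ but not $v$, let $M_{uv}$ be the smallest one minimizing $d$. It consists of the vertices reachable from $u$ in the residual graph of a maximum $u$-$v$ flow.

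**Lemma 4.1** *If $f(X_1\cup\dots\cup X_m)\ge p$ and $d(X_j)\le q$ for all $j$, then some $X_j$ has a subset $Y$ with $f(Y)\ge p$ and $d(Y)\le q$.*

**Proof:** Choose sets $Y_j\subseteq X_j$ with the same union, with $d(Y_j)\le q$, and with $\sum_j|Y_j|$ as small as possible. Suppose two of them meet. By (1), one of their two differences, say $Y_i-Y_j$, has $d\le q$, and it could replace $Y_i$. So the $Y_j$ are disjoint, and by maximality one of them has $f\ge p$. ■

**Theorem 4.2** *Every active set $C$ equals $M_{uv}$ for some $u$ and $v$.*

**Proof:** Since $C$ has no violated proper subset, Lemma 4.1 gives a vertex $u\in C$ that lies in no proper subset of $C$ with $d\le p-1$. Since $f(V-C)\ge p$, and no set has both $f\ge p$ and $d\le p-2$, it also gives a vertex $v\in V-C$ that lies in no subset of $V-C$ with $d\le p-2$.

Let $X$ contain $u$ but not $v$. By the choice of $v$, we have $d(V-(X\cup C))\ge p-1=d(C)$. Hence (1) gives $d(X)\ge d(X\cap C)$. The right side equals $p-1$ if $C\subseteq X$, and by the choice of $u$ it is at least $p$ otherwise. So $C$ is a minimum $u$-$v$ cut and is contained in every other one. ■

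To find the active sets, compute all the $M_{uv}$, discard those that are not violated, and take the minimal ones among the rest. No set remains exactly when $J$ covers $\mathcal F_p$, so the same routine performs the tests in step 3 of Figure 2.

A phase calls this routine fewer than $2n$ times. The algorithm therefore uses $O(kn^3)$ maximum flow computations and oracle calls. Finding $\epsilon_i$ and $e_i$ takes one pass over the slacks in (2), and the only divisions are by 2. Since $k\le|E|$, the running time is polynomial.

## 5 Proof of Lemma 2.1

A *transversal* of a family is a vertex set that meets every member. We write $d_I(t)$ for $d_I(\{t\})$.

**Lemma 5.1** *Let $I$ be a minimal cover of a nonempty uncrossable family $\mathcal F$, and let $T$ be any transversal of $\mathcal F$. Then*

$$
\sigma(I,T):=\sum_{t\in T}\max\{d_I(t)-1,\,0\}\ \le\ |T|-2 .
$$

*Consequently $\sum_{t\in T}d_I(t)\le 2|T|-2$.*

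**Proof:** We use induction on $|I|$. If $|I|=1$ then $\sigma(I,T)=0$, while $|T|\ge2$ because $T$ meets a member and its complement.

Let $|I|\ge2$. Since $I$ is minimal, each of its edges has a *witness*, a member crossed by that edge and by no other edge of $I$. Discard all members that are not witnesses. By Lemma 3.2 with $q=1$, the hypotheses still hold.

Take a minimal member $S$, and let $e=uv$ be the edge of $I$ crossing it, with $u\in S$. No edge of $I$ lies inside $S$, since its witness would split $S$, contrary to Lemma 3.1. So $e$ is the only edge of $I$ touching $S$, and the vertices of $S$ contribute nothing to $\sigma(I,T)$.

The set $I-e$ is a minimal cover of the nonempty uncrossable family $\mathcal F(\{e\})$. Moreover,

$$
T'=(T-S)\cup\{v\}
$$

is a transversal of that family. Indeed, a member that meets $S$ contains $u$ by Lemma 3.1, and then contains $v$ because $e$ does not cross it. By induction, $\sigma(I-e,T')\le|T'|-2$.

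Now $T$ meets $S$, and $v$ is the only vertex outside $S$ whose degree has changed.

- If $v\notin T$, then $\sigma(I,T)\le\sigma(I-e,T')$ and $|T'|\le|T|$.
- If $v\in T$, then $\sigma(I,T)\le\sigma(I-e,T')+1$ and $|T'|\le|T|-1$.

In both cases $\sigma(I,T)\le|T|-2$. ■

**Proof of Lemma 2.1:** Fix an iteration $i$, and put $J=\{e_1,\dots,e_{i-1}\}$ and $I=F'-J$. Then $I$ covers $\mathcal F(J)$. It is a minimal cover, since each of its edges was found indispensable in step 3 at a time when all of $J\cup I$ was present.

Shrink each set of $\mathcal C_i$ to a vertex. By Lemma 3.1 these sets are disjoint and no member of $\mathcal F(J)$ splits them. So the family stays uncrossable, and each member is crossed by the same edges as before. Every member contains an active set, so the new vertices form a transversal. No edge of $J$ crosses an active set, and Lemma 5.1 yields

$$
\sum_{C\in\mathcal C_i}d_{F'}(C)=\sum_{C\in\mathcal C_i}d_I(C)\le2|\mathcal C_i|-2\le\Big(2-\frac2\ell\Big)|\mathcal C_i| .
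$$

Since the edges of $F'$ are tight,

$$
c(F')=\sum_S y_S\,d_{F'}(S)=\sum_i\epsilon_i\sum_{C\in\mathcal C_i}d_{F'}(C)\le\Big(2-\frac2\ell\Big)\sum_i\epsilon_i|\mathcal C_i|=\Big(2-\frac2\ell\Big)\sum_Sy_S .\qquad■
$$

## 6 The Overall Guarantee

Let $F^*$ be an optimal solution of $(IP)$. We can now prove the main theorem of [11].

**Theorem 6.1** *Let $f$ be proper, with values $0=\rho_0<\dots<\rho_l=k$, $k\ge1$, and let $(IP)$ be feasible. The algorithm of Figure 1 runs in polynomial time, uses $O(kn^3)$ maximum flow computations and oracle calls, and returns a feasible set $F_k$ with*

$$
c(F_k)\le\Big(2-\frac2{|A|}\Big)\sum_{i=1}^l\mathcal H(\rho_i-\rho_{i-1})\;c(F^*).
$$

Let $Y_p$ be the sum of the dual variables in phase $p$. We bound it by weak duality.

**Lemma 6.2** *If $x\ge0$ and $\sum_{e\in\delta(S)-F_{p-1}}x_e\ge r$ for every $S\in\mathcal F_p$, then $rY_p\le\sum_ec_ex_e$.*

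**Proof:** Multiply (2) by $x_e$ and sum over $e\in E-F_{p-1}$. Each $y_S$ receives a coefficient of at least $r$. ■

**Proof of Theorem 6.1:** Feasibility and the running time were shown in Sections 3 and 4. By maximality, each member of $\mathcal F_p$ meets $A$. So Lemma 2.1 applies with $\ell=|A|$ in every phase that adds an edge, and

$$
c(F_k)\le\Big(2-\frac2{|A|}\Big)\sum_{p}Y_p . \tag{3}
$$

Let $\rho_{i-1}<p\le\rho_i$. Each $S\in\mathcal F_p$ has $f(S)\ge\rho_i$ and is crossed by only $p-1$ edges of $F_{p-1}$. It is therefore crossed by at least $\rho_i-p+1$ edges of $F^*-F_{p-1}$. Lemma 6.2, applied to the incidence vector of $F^*$, gives

$$
Y_p\le\frac{c(F^*)}{\rho_i-p+1}. \tag{4}
$$

Over $\rho_{i-1}<p\le\rho_i$ these bounds sum to $\mathcal H(\rho_i-\rho_{i-1})\,c(F^*)$. Substituting in (3) completes the proof. ■

The incidence vector may be replaced by any fractional solution $x\in[0,1]^E$, so the guarantee also holds against the linear relaxation.

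We finish with the two refinements from [11]. Neither is needed above.

**Theorem 6.3** *Suppose that an edge set $E_0\subseteq E$ is given for free, and that $d_{E_0}(S)\ge\min\{f(S),\rho_0\}$ for all $S$, where now $\rho_0\ge0$ is any integer. Let $\rho_1<\dots<\rho_l$ be the values of $f$ above $\rho_0$. Starting from $F_{\rho_0}=E_0$, phases $\rho_0+1,\dots,k$ find a feasible augmentation whose cost is at most $(2-2/|A|)\sum_{i=1}^l\mathcal H(\rho_i-\rho_{i-1})$ times the minimum.*

**Proof:** The induction in Theorem 3.3 now starts at $\rho_0$, and (3) bounds the cost of the added edges. Let $F^*$ be a cheapest augmentation. Since $E_0\subseteq F_{p-1}$ and $E_0\cup F^*$ is feasible, the count that gave (4) is unchanged. ■

The next proof uses the bridge decomposition sketched in [11], and supplies the step omitted there.

**Theorem 6.4** *In the setting of Theorem 6.1, if $\rho_1=1$ and $l\ge2$, then*

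$$
c(F_k)\le\Big(2-\frac2{|A|}\Big)\Big(R-\frac12\Big)c(F^*).
$$

**Proof:** Call an edge set $K$ *good* if $d_K(S)\ge f(S)$ whenever $f(S)\ge2$. We first show that a good set stays good when a bridge $e$ is deleted.

Choose $X$ crossed by $e$ and by no other edge of $K$. Then $f(X)=f(V-X)\le1$. Let $f(S)=q\ge2$. By maximality, after complementing $X$ if necessary, $f(X\cap S)\ge q$. The complement of $X\cap S$ is the disjoint union of $V-X$ and $X-S$, so $f(X-S)\ge q$ as well. One of $X\cap S$ and $X-S$ contains no end of $e$. At least $q$ edges of $K$ cross that set, and all of them join $X\cap S$ to $X-S$. Hence $d_{K-e}(S)\ge q$.

Now let $B$ be the set of bridges of $F^*$. Deleting them one at a time shows that $K=F^*-B$ is good. So (4) holds for $p\ge2$ with $K$ in place of $F^*$, and $\sum_{p\ge2}Y_p\le(R-1)\,c(K)$.

Each member of $\mathcal F_1$ is crossed by a bridge or by at least two edges of $F^*$. Lemma 6.2, with $x$ equal to $1$ on $B$, to $\frac12$ on $K$ and to $0$ elsewhere, gives $Y_1\le c(B)+\frac12c(K)$. Since $R\ge2$,

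$$
\sum_pY_p\le c(B)+\Big(R-\frac12\Big)c(K)\le\Big(R-\frac12\Big)c(F^*),
$$

and (3) finishes the proof. ■

## 7 Concluding Remarks

The definition of an uncrossable function in [11] does not mention symmetry. However, symmetry is used there in the proof of Lemma 5.3, and it holds in every phase. The factor $2-2/\ell$ requires it, as a family with a single member shows.

Suppose we drop symmetry and ask only that, for members $X$ and $Y$, the family contain both $X\cap Y$ and $X\cup Y$ or both $X-Y$ and $Y-X$. Then only the base case of Lemma 5.1 changes, from $|T|\ge2$ to $|T|\ge1$. The same induction gives the known degree bound $2|T|-1$ (see [9]), and Lemma 2.1 holds with the factor $2-1/\ell$.

The algorithm of [4] calls the procedure of Figure 2 in each phase, so Lemma 5.1 can replace the witness tree in its analysis too. For the pliable families studied in [10], a member may split a minimal member, and our induction does not apply as it stands. It would be interesting to know whether a similar argument exists for them.
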